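# Eigenvalue and Singular-Value Laws of Self-Attention under Gaussian Isotropic Score Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all limits of the unrescaled eigenvalue and singular-value distributions of softmax attention as the context length $\ell$ grows, for scores $S=Q\,\mathrm{diag}(\theta)K^\top$ with independent standard Gaussian factors. The head dimension and the strengths $\theta$ may depend on $\ell$ in any way. Both distributions degenerate to $\delta_0$ if $\|\theta\|_2\le(1+o(1))\sqrt{2\log\ell}$, or if the effective rank $\|\theta\|_2^4/\|\theta\|_4^4$ is $o(\log^2\ell)$. The remaining subsequential limits are described by an explicit Poisson tree.

Our main theorem concerns bidirectional attention with effective rank at least of order $\log^2\ell$ and $\sqrt{2\log\ell}/\|\theta\|_2\to\alpha\in(0,1)$. Every limiting eigenvalue law is then rotation invariant, has no atom at zero, and lies in the disc of radius $\sqrt{1-\alpha}$. At $\alpha=0$, or under a causal mask, the eigenvalues degenerate but the singular values do not.

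We also treat arbitrary query and key weights. For i.i.d. centered Gaussian or smooth log-concave tokens and head dimension $o(\log^2\ell)$, every limit has the form $c\delta_1+(1-c)\delta_0$, with the same $c$ for both masks.

## 1 Introduction

An attention head mixes $\ell$ tokens through the stochastic matrix $A=\mathrm{softmax}(S)$. Its singular values measure how many token directions survive one application. Its eigenvalues govern repeated application.

Li and Yao [1] propose that the singular vectors of $S=U\Sigma V^\top$ behave like Haar vectors. They analyze the diagonal surrogate $\mathrm{softmax}(\Sigma)$ under a spike–bulk separation condition, and find that both spectral distributions converge to $c\delta_1+(1-c)\delta_0$ for both masks. They point out that isotropy does not by itself justify the surrogate. This leaves open which spectra isotropic scores produce, and when the two-atom law holds for an actual attention head.

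**From the surrogate to isotropic scores.** We keep the random orientation and allow any profile of score strengths. The difficult case is that of selective attention, where each row is carried by a few keys. The matrix is then non-normal and nearly sparse, so its eigenvalue law cannot be read off from moments. It also contains little randomness: a row of length $\ell$ may depend on a query with only $\log^2\ell$ coordinates.

We control it by moving the query along one key. On that line the unnormalized row is an exponential sum in which one term grows faster than the others. Jensen's formula then prevents the row from staying close to a given subspace.

**Main contributions.**

- For independent Gaussian factors, we identify every limiting eigenvalue law of bidirectional attention (Theorem 2). The law is either $\delta_0$ or has no mass at zero.
- In the same model we identify every limiting singular-value law for both masks (Theorems 1 and 3). This gives necessary and sufficient conditions for degeneration (Corollary 1).
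- For i.i.d. Gaussian, smooth log-concave or spherical tokens and head dimension $o(\log^2\ell)$, we prove the two-atom law for arbitrary weights, without a surrogate or a separation condition (Theorem 4). The order $\log^2\ell$ is sharp.

## 2 Related work

**Attention spectra at fixed temperature.** Nait Saada, Naderi and Tanner [2] study attention with i.i.d. scores. Hayase, Collins and Karakida [3] obtain the singular-value law of $\sqrt\ell A$ for bilinear scores, with head dimension proportional to $\ell$. See [4] for several heads and [5] for the edge. The scale $\sqrt{\log\ell}$ is left open in [3].

**Selective attention.** A single Gaussian row is a random energy model [6], a connection used for Transformers by Giorlandino and Goldt [7]. Bruno et al. [8] find limits of a row with spherical keys in fixed dimension. Yang [9] studies overlaps of Gaussian rows, also in fixed dimension. Competition between a token's own score and the other scores is studied in [10, 11]. The concentration of many queries on a few points is known as hubness [12].

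**Heavy-tailed Markov matrices.** The closest result is that of Bordenave, Caputo, Chafaï and Piras [13]. They prove eigenvalue and singular-value laws for row-normalized matrices with i.i.d. heavy-tailed entries of bounded density. Heiny and Louvaris [14] treat self-normalized heavy-tailed matrices, including eigenvalue collapse at tail index zero.

We follow the plan of [13]: local convergence to a tree, then Girko's Hermitization [15, 16]. Their tree is the case $t=0$, $\gamma=0$ of Definition 1. Their estimates for small singular values use independent entries, and Proposition 1 replaces them here.

## 3 Main result

### 3.1 Setup

Write $A_{\mathrm b}$ for the row-wise softmax of $S$, and $A_{\mathrm c}$ for the causal version, in which row $i$ sees the keys $j\le i$. The empirical eigenvalue and singular-value distributions of a matrix $A$ are $\mu_A^{\mathrm{eig}}$ and $\mu_A^{\mathrm{sv}}$. For random measures, $\Rightarrow$ means weak convergence in probability.

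**Assumption 1 (Gaussian isotropic scores).** The vectors $q_1,k_1,\dots,q_\ell,k_\ell$ are independent standard Gaussians in $\mathbb R^d$, and
$$S_{ij}=\sum_{r=1}^d\theta_rq_{ir}k_{jr},\qquad \theta_1\ge\dots\ge\theta_d\ge0,\quad\theta\ne0.$$
Both $d$ and $\theta$ may depend on $\ell$.

The law of $S$ is invariant under separate left and right rotations. If $d=o(\ell)$, its nonzero singular values are $(1+o_P(1))\ell\theta_r$.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define $b\sim\sqrt{2\log\ell}$ by $\bar\Phi(b)=1/\ell$, and set
$$\alpha_\ell=\frac b{\|\theta\|_2},\qquad \tau=\alpha_\ell\theta,\qquad \Gamma_\ell=\sum_r\tau_r^4\sim4\log^2\ell\;\frac{\|\theta\|_4^4}{\|\theta\|_2^4}.$$
We pad $\theta$ with zeros when needed.

**Assumption 2 (Selective regime).** For some $\alpha\in[0,1)$, $\gamma\ge0$ and $t=(t_r)$,
$$\alpha_\ell\to\alpha,\qquad \tau_r\to t_r\ \text{ for each }r,\qquad \Gamma_\ell\to\sum_rt_r^4+2\gamma<\infty.$$

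Every sequence of models has a subsequence on which $\Gamma_\ell\to\infty$, or $\liminf\alpha_\ell\ge1$, or Assumption 2 holds. The theorems below therefore cover all possible limits.

**Definition 1 (Limit tree).** Query vertices carry marks $x\in\mathbb R^{\mathbb N}$, and key vertices carry marks $(y,\omega)\in\mathbb R^{\mathbb N}\times\mathbb R$. A *fresh* mark has independent coordinates, with $x_r,y_r\sim N(0,1)$ and $\omega\sim N(-\gamma/2,\gamma)$. The *popularity* of a key is
$$w=e^\omega\prod_r(1+t_r^2)^{-1/2}\exp\frac{t_r^2y_r^2}{2(1+t_r^2)}.\tag{1}$$
Start from a fresh query and generate children independently as follows.

1. A query has key children whose edge labels form a Poisson process of rate $1$ on $(0,\infty)$. Their marks have independent coordinates $y_r\sim N(t_rx_r,1)$ and $\omega\sim N(\gamma/2,\gamma)$.
2. A key has query children whose edge labels form a Poisson process of rate $w$. Their marks have independent coordinates $x_r\sim N\big(t_ry_r/(1+t_r^2),\,1/(1+t_r^2)\big)$.
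3. Each vertex not itself created as a partner receives a fresh *partner* of the opposite kind. Partners represent the query and key of one token.

By Kakutani's theorem, the product in (1) is the density of $\bigotimes N(0,1+t_r^2)$ relative to the equivalent measure $\bigotimes N(0,1)$. Hence $0<w<\infty$ at every key, and $\mathbb Ew=1$ for a fresh key.

Keep only the labels $\xi\le M$. At each query, give the labeled edges weights proportional to $\xi^{-1/\alpha}$ and summing to one. For $\alpha=0$, put all weight on the smallest label. Give partner edges the weight $-z$, and then delete the edges at vertices of degree above $n$.

This defines a bounded matrix $T$ with rows indexed by queries and columns by keys. Let $\nu_z^{M,n}$ be the expected spectral measure of $(TT^*)^{1/2}$ at the root, and put
$$\nu_z=\lim_{M\to\infty}\lim_{n\to\infty}\nu_z^{M,n}.$$
Appendix B shows that these limits exist.

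### 3.2 Attention spectra

In this subsection $A=A_{\mathrm b}$ and Assumption 1 holds.

**Theorem 1 (Singular-Value Laws).**

1. **Degeneration.** If $\Gamma_\ell\to\infty$ or $\liminf\alpha_\ell\ge1$, then $\mu_A^{\mathrm{sv}}\Rightarrow\delta_0$.
2. **Selective regime.** Under Assumption 2, $\mu_{A-z}^{\mathrm{sv}}\Rightarrow\nu_z$ for every $z\in\mathbb C$, and $\int s^2\,d\nu_0=1-\alpha$.
3. **Hard attention.** If moreover $\alpha=0$, then $\nu_0$ is the law of $\sqrt{\mathrm{Poisson}(w)}$, where $w$ is the popularity of a fresh key.

**Theorem 2 (Eigenvalue Laws).**

1. **Degeneration.** If $\Gamma_\ell\to\infty$, or $\liminf\alpha_\ell\ge1$, or $\alpha_\ell\to0$, then $\mu_A^{\mathrm{eig}}\Rightarrow\delta_0$.
2. **Convergence.** Under Assumption 2 with $0<\alpha<1$, for every $z\ne1$,
$$\frac1\ell\log|\det(A-z)|\longrightarrow U(z):=\int\log s\,d\nu_z(s)>-\infty$$
in probability. Moreover $\mu_A^{\mathrm{eig}}\Rightarrow\mu_{\alpha,t,\gamma}:=\frac1{2\pi}\Delta U$, where the Laplacian is distributional.
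3. **Shape of the limit.** In that case $\mu_{\alpha,t,\gamma}$ is rotation invariant, and neither it nor $\nu_0$ has an atom at zero. For every $\varepsilon>0$, only $O_P(1)$ eigenvalues have modulus above $\sqrt{1-\alpha}+\varepsilon$.

For example, take $S=\beta QK^\top/\sqrt d$ with $\beta=\sqrt{2\log\ell}/\alpha$ and $2\log^2\ell/d\to\gamma$. Then Assumption 2 holds with $t=0$.

### 3.3 Causal attention

Give each pair of partners in the tree an independent uniform position in $[0,1]$. Before normalizing, delete the labeled edges whose key comes after their query. With $z=0$, the construction above gives a law $\nu^{\mathrm c}$.

**Theorem 3 (Spectra of Causal Attention).** Under Assumption 1, $\mu_{A_{\mathrm c}}^{\mathrm{eig}}\Rightarrow\delta_0$. If $\Gamma_\ell\to\infty$ or $\liminf\alpha_\ell\ge1$, then also $\mu_{A_{\mathrm c}}^{\mathrm{sv}}\Rightarrow\delta_0$. Under Assumption 2, $\mu_{A_{\mathrm c}}^{\mathrm{sv}}\Rightarrow\nu^{\mathrm c}$ and $\int s^2\,d\nu^{\mathrm c}=1-\alpha$.

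Passing to subsequences in Theorems 1–3 gives the following criterion.

**Corollary 1 (Exact Degeneration Criterion).** Under Assumption 1, for either mask,
$$\mu_A^{\mathrm{sv}}\Rightarrow\delta_0\iff\min\{\Gamma_\ell^{-1},(1-\alpha_\ell)_+\}\to0.$$
For bidirectional attention,
$$\mu_{A_{\mathrm b}}^{\mathrm{eig}}\Rightarrow\delta_0\iff\min\{\Gamma_\ell^{-1},(1-\alpha_\ell)_+,\alpha_\ell\}\to0.$$

### 3.4 Arbitrary query and key weights

Independent Gaussian factors never produce an eigenvalue atom at one. Such an atom can arise when a token's query and key are dependent.

**Assumption 3 (Shared tokens).** The tokens $x_i\in\mathbb R^N$ are i.i.d., centered and log-concave. For deterministic $W_Q,W_K\in\mathbb R^{N\times d}$,
$$q_i=d^{-1/2}W_Q^\top x_i,\qquad k_i=W_K^\top x_i,\qquad S_{ij}=\langle q_i,k_j\rangle,\qquad S\not\equiv0.$$
The dimensions, the weights and the token law may depend on $\ell$.

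For fixed $q$, define $h_M(q)$ by $\mathbb P(\langle q,k_2\rangle\ge h_M(q))=M/\ell$. Put
$$\Psi(q)=\log\big(\ell\,\mathbb Ee^{\langle q,k_2\rangle\wedge h_1(q)}\big),\qquad c_\ell=\mathbb P\big(S_{11}>\Psi(q_1)\big),$$
$$\mathcal D_\ell=\sup_{s>0}\frac1s\,d_{\mathrm{TV}}\big((q_1,k_1),\,e^s(q_1,k_1)\big).$$

**Theorem 4 (Two-Atom Law).** Let Assumption 3 hold.

1. **Limit law.** If $\mathcal D_\ell=o(\log\ell)$ and $c_\ell\to c$, then for both masks
$$\mu_A^{\mathrm{eig}},\ \mu_A^{\mathrm{sv}}\Rightarrow c\delta_1+(1-c)\delta_0.$$
2. **Token laws.** We have $\mathcal D_\ell=O(\sqrt d)$, uniformly in the weights, in two cases:
   - the tokens have a $C^2$ density $e^{-V}$ with $0\preceq\nabla^2V\preceq\kappa\,\mathrm{Cov}(x_1)^{-1}$ and $\kappa=O(1)$, which includes Gaussians;
   - the tokens are uniform on a sphere and $N\ge4d$.

   In these cases $d=o(\log^2\ell)$ suffices for the first hypothesis of part 1.
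3. **Sharpness.** For Gaussian tokens, every $c\in[0,1]$ occurs with $d=o(\log^2\ell)$. With $d=\lceil\log^2\ell\rceil$, there are weights for which the limits have no atoms and differ between the masks.

## 4 Conclusion

For Gaussian isotropic scores, two numbers decide whether attention degenerates: the score strength relative to $\sqrt{2\log\ell}$ and the effective rank relative to $\log^2\ell$. When the effective rank is large enough, the bidirectional eigenvalues leave zero as attention becomes selective, and return to zero as it becomes hard. Under a causal mask they degenerate throughout.

These results are asymptotic and concern one head with i.i.d. tokens. Theorems 1–3 use Gaussian factors, so the score singular values are random. We do not obtain a closed form for $\mu_{\alpha,t,\gamma}$, and we do not claim that $\sqrt{1-\alpha}$ is its exact radius.

## Appendix A. Degeneration

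Write $L=\log\ell$ and $\log^\pm x=\max(\pm\log x,0)$. Products such as $\tau q$ are coordinatewise. Put $\zeta(v)=|\tau v|^2-b^2$. For standard Gaussian $v$, this has mean zero and variance $2\Gamma_\ell$. Note that $\ell e^{-b^2/2}\sim\sqrt{2\pi}\,b$.

Call a matrix *negligible* if it is the sum of a matrix of rank $o_P(\ell)$ and a matrix of squared Frobenius norm $o_P(\ell)$. The first lemma is a version of a principle of Tilli [17].

**Lemma 1.** Let $A$ be stochastic and let $A-\mathrm{diag}(a_i)$ be negligible, where $a_i\in[0,1]$. If $\ell^{-1}\sum\delta_{a_i}\Rightarrow\mu$ for a deterministic $\mu$, then $\mu_A^{\mathrm{sv}},\mu_A^{\mathrm{eig}}\Rightarrow\mu$.

*Proof.* By passing to subsequences we may argue deterministically. The rank and Hoffman–Wielandt inequalities show that $\mu_{A-z}^{\mathrm{sv}}$ converges to the law of $|a-z|$ with $a\sim\mu$. Since $\|A\|_F^2\le\ell$,
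$$\limsup\ell^{-1}\log|\det(A-z)|\le U_\mu(z):=\int\log|z-a|\,d\mu(a).$$

Let $\nu$ be a limit of $\mu_A^{\mathrm{eig}}$. It is supported in the unit disc, and the potentials converge in $L^1_{\mathrm{loc}}$. So $U_\nu-U_\mu$ is a nonpositive subharmonic function on the connected set $\mathbb C\setminus[0,1]$. Its mean on $|z|=2$ is zero, so it vanishes by the maximum principle. Hence $U_\nu=U_\mu$ almost everywhere, and $\nu=\mu$. ∎

The next lemma applies under Assumption 1 or 3. In both cases, $h_M(q_1)$ denotes the upper $M/\ell$ quantile of $S_{12}$ given $q_1$.

**Lemma 2.** Suppose that for all fixed $M,\varepsilon>0$ there are sets $B_\ell$ with $\mathbb P(k_2\in B_\ell)\to0$ and
$$\limsup\ \ell\,\mathbb P\big(S_{12}\ge h_M(q_1),\ k_2\notin B_\ell\big)\le\varepsilon.$$
Then the off-diagonal part of $A$ is negligible for both masks.

*Proof.* The columns in $H=\{j:k_j\in B_\ell\}$ have rank $o_P(\ell)$. Suppose row $i$ sees $n_i\ge i$ keys. The number $N_i$ of visible $j\ne i$ with $S_{ij}\ge h_M(q_i)$ is binomial with parameters $n_i-1$ and $M/\ell$.

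With probability at least $1-\varepsilon-o(1)$, all these $j$ lie in $H$. Every entry outside $H\cup\{i\}$ is then at most $1/(1+N_i)$. Hence
$$\mathbb E\sum_{j\notin H\cup\{i\}}A_{ij}^2\le\varepsilon+o(1)+\min\{1,\ell/(iM)\}.$$
Average over $i$, and let $M\to\infty$ and $\varepsilon\to0$ slowly. ∎

From here through Appendix D, Assumption 1 holds. Define
$$Y(q,k)=\langle\tau q,k\rangle-\tfrac12|\tau q|^2,\qquad \xi(q,k)=e^{b^2/2-Y(q,k)},\qquad \xi_{ij}=\xi(q_i,k_j).$$
Then $A_{ij}$ is exactly proportional to $\xi_{ij}^{-1/\alpha_\ell}$ over the visible keys of row $i$. We call $\xi_{ij}$ the *label* of the pair.

**Lemma 3.** For all $q$ and $x>0$,
$$\ell\,\mathbb P(\xi\le x\mid q)\le Cx(1+\log^+x).$$
For fixed $x$, the left side is at most $x+o(1)$ uniformly in $q$. It equals $x+o_P(1)$ if $\Gamma_\ell$ is bounded.

*Proof.* Put $s=|\tau q|$ and $y=b^2/2-\log x$. The probability is $\bar\Phi(y/s+s/2)$, and
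$$(y/s+s/2)^2=2y+(y/s-s/2)^2.$$
If $y\ge b^2/4$, the claims follow from Mills' ratio, using $s^2=b^2+O_P(1)$ for the last one. If $y<b^2/4$, Markov's inequality gives the bound $\ell e^{-y}\le Cbx\le Cx\log x$. ∎

So for bounded $\Gamma_\ell$, the labels in a row converge to a Poisson process $(\xi_n)$ of rate one. A causal row with $i/\ell\to p>0$ has rate $p$.

**Proof of degeneration when $\Gamma_\ell\to\infty$ or $\liminf\alpha_\ell\ge1$.** By exchangeability, $\mathbb EA_{ii}\le1/i$, so the diagonal is negligible. This already proves $\mu_{A_{\mathrm c}}^{\mathrm{eig}}\Rightarrow\delta_0$ for every $\theta$. By Lemma 1, it remains to show that $A$ is negligible.

Suppose $\Gamma=\Gamma_\ell\to\infty$. Take $B_\ell=\{\zeta>\Gamma^{3/4}\}$, which has probability at most $2\Gamma^{-1/2}$. Condition on $q$ and on $S_{12}\ge h_M(q)$, and put $v=\tau q/|\tau q|$. The key can be written as $g+Zv$, with $g$ standard Gaussian and $Z/b\to1$ in probability. Thus
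$$\zeta(k)=\zeta(g)+2Z\langle g,\tau^2v\rangle+Z^2|\tau v|^2.\tag{2}$$

Let $G=b^2|\tau v|^2=b^2|\tau^2q|^2/|\tau q|^2$. We have $\mathbb E|\tau q|^2=b^2$ and $\mathbb E\exp(-s|\tau^2q|^2/\Gamma)\le(1+2s)^{-1/2}$. Hence $\Gamma/G=O_P(1)$.

The first two terms of (2) are $O_P(\Gamma^{1/2})$ and $O_P(\Gamma^{1/4}G^{1/2})$. Therefore $\zeta(k)=(1+o_P(1))G$, so $k\in B_\ell$ with probability tending to one. Lemma 2 applies.

Now suppose $\Gamma_\ell$ is bounded and $\liminf\alpha_\ell\ge1$. The reciprocal of the largest entry in a row is $\sum_j(\xi_{\min}/\xi_{ij})^{1/\alpha_\ell}$. It diverges in probability for $i\ge\delta\ell$, because $\sum_n\xi_n^{-1}=\infty$ almost surely. Hence $\|A\|_F^2=o_P(\ell)$. The general case follows by subsequences. ∎

## Appendix B. Convergence to the tree

Assumption 2 now holds. Fix $\alpha_0\in(\alpha,1)$. For large $\ell$ we have $A_{ij}\le(\xi_{\min}/\xi_{ij})^{1/\alpha_0}$, where $\xi_{\min}$ is the smallest visible label in the row. So Lemma 3 gives, for both masks,
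$$\lim_{M\to\infty}\limsup_\ell\ \frac1\ell\,\mathbb E\sum_{i,j}A_{ij}\mathbf 1\{\xi_{ij}>M\}=0.\tag{3}$$
Fix $M$, and call a query and a key *adjacent* when $\xi\le M$.

### B.1 One generation

Choose $R\to\infty$ so slowly that $R^2=o(b)$ and $R^2\max_{r\le R}|\tau_r-t_r|\to0$. Split each vector into its *head* $v'$, the first $R$ coordinates, and its *tail* $v''$. Then
$$\max_{r>R}\tau_r\to0,\qquad\sum_{r>R}\tau_r^4\to2\gamma.$$

Let $\mathsf P$ be the standard Gaussian law. Call $v$ *typical* if
$$|v'|\le R,\qquad|\zeta(v)|\le R,\qquad\Big|\sum_{r>R}\tau_r^4v_r^2-2\gamma\Big|\le\varepsilon_\ell.$$
If $\varepsilon_\ell\to0$ slowly enough, typical vectors have $\mathsf P$-probability tending to one.

Let $p$ be a query or a key, and let $v$ be of the opposite kind. Completing the square gives
$$e^Y\,\mathsf P(dv)=w_\ell(p)\,\mathsf Q_p(dv).$$
For a query, $w_\ell=1$ and $\mathsf Q_p=N(\tau p,I)$. For a key, $w_\ell(p)$ is the product in (1), without $e^\omega$, and $\mathsf Q_p$ is the law in rule 2 of Definition 1. In both, $(\tau,p)$ replaces $(t,y)$.

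Let $\omega_\ell(k)$ be the logarithm of the tail part of that product. Under $\mathsf P$, Lindeberg's theorem gives $\omega_\ell\to N(-\gamma/2,\gamma)$ in law. Hence $w_\ell\to w$ in law.

The neighbors of $p$ have intensity
$$\Lambda_p(dv):=\ell\,\mathbf 1\{\xi\le M\}\mathsf P(dv)=\ell e^{-b^2/2}\,\xi\mathbf 1\{\xi\le M\}\,w_\ell(p)\mathsf Q_p(dv).\tag{4}$$

**Lemma 4.** Let $p\sim\mathsf P$.

1. The total masses $|\Lambda_p|$ are uniformly integrable.
2. For each interval $I\subset(0,M]$, the head marginal of $\mathbf 1\{\xi\in I\}\Lambda_p$ is within $o_P(1)$, in total variation, of the head marginal of $|I|\,w_\ell(p)\mathsf Q_p$.
3. For a neighbor $k$ of a typical query, given a head with $|k'|\le R$ and a label bounded away from zero, $\omega_\ell(k)\to N(\gamma/2,\gamma)$ in law.

*Proof.* Under $\mathsf Q_p$, the tail contribution to $Y$ is independent of the head. It has the form
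$$Y''=m+\sum_{r>R}a_rg_r-\tfrac12\sum_{r>R}c_r(g_r^2-1),$$
with independent standard Gaussians $g_r$. For a query, $a_r=\tau_rp_r$, $c_r=0$ and $m=\frac12|\tau''p''|^2$. For a typical key,
$$a_r=\frac{\tau_rp_r}{(1+\tau_r^2)^{3/2}},\qquad c_r=\frac{\tau_r^2}{1+\tau_r^2},\qquad m=|\tau''p''|^2-\tfrac12|\tau''|^2+O(1).$$

For typical $p$ of either kind, $m=b^2/2+o(b)$, $|a|\sim b$ and $\sum c_r^2=O(1)$. So $(Y''-b^2/2)/b$ is asymptotically standard normal. The Gaussian integral also gives
$$|\mathbb Ee^{isY''}|\le\exp\Big(-\frac{s^2|a|^2}{2(1+s^2)}\Big).$$

If $|v'|\le R$, the head contributes $O(R^2)=o(b)$ to $Y$. Fourier inversion and dominated convergence now give
$$\sqrt{2\pi}\,b\ \mathsf Q_p\big[f(Y-b^2/2)\mid v'\big]\to\int f$$
for every continuous integrable $f$ with compactly supported Fourier transform. As in the classical local limit theorem [18], this implies vague convergence to Lebesgue measure. Hence, for compact $I\subset(0,M]$,
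$$\ell e^{-b^2/2}\,\mathsf Q_p\big[\xi\mathbf 1\{\xi\in I\}\mid v'\big]\to|I|,$$
uniformly over typical $p$ and $|v'|\le R$.

By Lemma 3 and Fubini's theorem, $\mathbb E|\Lambda_p|\le M+o(1)$ for both kinds of vertex. Since $\mathbb Ew=1$, Fatou's lemma shows that the part just computed accounts for all of this mass as $I\uparrow(0,M]$. This proves part 2. It also shows that $|\Lambda_p|$ converges in law together with its mean, which proves part 1.

For part 3, Gaussian conditioning on $Y''$ gives $k''=(1+o_P(1))\tau''q''+g''$, with $g$ standard Gaussian. Consequently
$$\omega_\ell(k)=\omega_\ell(g)+(1+o_P(1))\Big(\sum_{r>R}\frac{\tau_r^3q_rg_r}{1+\tau_r^2}\Big)+\frac12\sum_{r>R}\tau_r^4q_r^2+o_P(1).$$
The middle sum has vanishing variance, and the next term tends to $\gamma$. ∎

### B.2 Exploration

Form the graph whose vertices are the $\ell$ queries and $\ell$ keys. Join adjacent pairs, and add the partner edges $q_i$–$k_i$.

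**Lemma 5.** The labeled neighborhoods of any fixed radius around $q_1$ and $q_2$ converge jointly in law to those of two independent copies of the limit tree, restricted to labels at most $M$.

*Proof.* First consider the branching process in which a vertex $p$ has Poisson children of intensity $\Lambda_p$. Roots and partners have law $\mathsf P$. We establish three facts about any fixed number of its vertices.

*(a) Sets $E_\ell$ with $\mathsf P(E_\ell)\to0$ are avoided with high probability.* By Lemma 4(1),
$$\int\Lambda_p(E_\ell)\,\mathsf P(dp)=\int_{E_\ell}|\Lambda_v|\,\mathsf P(dv)\to0.$$
So the parents with $\Lambda_p(E_\ell)>\varepsilon$ form another set of vanishing measure, and (a) follows by induction. In particular, all vertices are typical, their intensities and popularities are tight, and Lemma 4(2) applies to each.

*(b) The process converges to the limit tree.* By the choice of $R$, replacing $\tau'$ by $t'$ changes the head laws by $o(1)$ in total variation, and $w_\ell$ by a factor $1+o(1)$. The factors with $r>R$ in (1) have product $1+o_P(1)$. Lemma 4 therefore couples the two processes one vertex at a time. With high probability the heads agree, while the labels and the variables $\omega$ differ by $o_P(1)$.

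*(c) With high probability, a new vertex is adjacent to no earlier vertex other than its parent.* We first check that distinct vertices $v,v_0$ of the same kind satisfy $\langle\tau v,\tau v_0\rangle\le b^2/2$.

Let $v$ be the later one, with parent $p$. Under $\mathsf Q_p$, this inner product has mean $O(Rb)$ and variance $O(R^2)$. By (4), $\Lambda_p\le CMb\,w_\ell(p)\mathsf Q_p$. So Chebyshev's inequality bounds the intensity of exceptions by $O_P(R^2/b^3)$. For a root or partner, the same moment bounds hold directly under $\mathsf P$.

Now let $p,v_0$ be two such vertices of the same kind. A typical common neighbor $v$ must satisfy
$$\langle\tau(p+v_0),v\rangle\ge(2-o(1))b^2.$$
Under $\mathsf P$, the left side has variance at most $(3+o(1))b^2$. The intensity of such neighbors is thus at most $\ell\cdot\ell^{-4/3+o(1)}\to0$. A new root or partner is adjacent to an earlier vertex with probability $O_P(1/\ell)$. This proves (c).

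Finally, explore the finite graph, revealing partners together. The unrevealed vectors are independent, with law $\mathsf P$ conditioned on not being adjacent to the processed vertices. The conditioning event has probability $1-O_P(1/\ell)$. By Poisson approximation of the binomial, the exploration can be coupled with the branching process until (c) fails. ∎

### B.3 Proof of Theorems 1 and 3

Apply the two truncations of Definition 1 to the finite graph, and call the resulting matrix $T_{M,n}$. By (3) and Lemma 5,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\limsup_\ell\ \ell^{-1}\,\mathbb E\|A-z-T_{M,n}\|_F^2=0.$$
Here we use that the rows have bounded norm, and that the second truncation affects only rows within distance one of a vertex of degree above $n$.

For fixed $M,n$, the matrices $T_{M,n}$ have bounded operator norm. Their even singular-value moments are averages of bounded local functions, which are almost surely continuous in the limit. Lemma 5 gives convergence of their means and vanishing of their variances. Thus $\mu_{T_{M,n}}^{\mathrm{sv}}\Rightarrow\nu_z^{M,n}$.

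The Hoffman–Wielandt inequality now shows that $\nu_z$ exists and that $\mu_{A-z}^{\mathrm{sv}}\to\nu_z$ in probability in the quadratic Wasserstein distance. For the causal mask, order the tokens by independent uniform positions and repeat the argument.

For either mask, the ordered weights of a typical row converge to $(\xi_n^{-1/\alpha}/\sum_m\xi_m^{-1/\alpha})_n$. This is the Poisson–Dirichlet sequence of index $\alpha$, whose expected squared norm is $1-\alpha$ [19]. Hence
$$\|A\|_F^2/\ell\to1-\alpha\quad\text{in probability},\tag{5}$$
which gives the second moments.

If $\alpha=0$, let $F$ be the matrix that selects the smallest label in each row. Then $\|A_{\mathrm b}-F\|_F^2=o_P(\ell)$, and $F^\top F$ is the diagonal matrix of column counts. In the tree, a query child with label $\xi$ selects its parent with probability $e^{-\xi}$, independently of the other children. So a fresh key is selected $\mathrm{Poisson}(w)$ times. ∎

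## Appendix C. Distance from an attention row to a subspace

Let Assumption 2 hold with $0<\alpha<1$, and fix $z\ne1$. Write $a(q)\in\mathbb R^\ell$ for the bidirectional attention row of a query $q$. The symbols $\mathbb P_q,\mathbb E_q$ refer to a standard Gaussian $q$ with the keys fixed. Put
$$\kappa_j=\tau''k_j'',\qquad\mathcal E=\{q:\max_j|\langle q'',\kappa_j\rangle|\le4L\}.$$

Since $\max_{r>R}\tau_r\to0$, Bernstein's inequality and a union bound give, with probability tending to one,
$$|\langle\kappa_i,\kappa_j\rangle-b^2\delta_{ij}|\le b^2/3\quad\text{for all }i,j.\tag{6}$$
Given (6), another union bound shows that all $\ell$ queries lie in $\mathcal E$ with probability $1-O(1/\ell)$.

**Proposition 1.** For each $\varepsilon>0$ there is a constant $C$ such that, for large $\ell$, the keys have the following property with probability at least $1-\varepsilon$. For every $i$ and every orthogonal projection $P$ on $\mathbb C^\ell$ of rank $m\ge1$,
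$$\mathbb E_q\Big[\big(\log^-|P(a(q)-ze_i)|\big)^2\,\mathbf 1_{\mathcal E}\Big]\le C\sqrt{\ell/m}.$$

The proof uses two lemmas. The first says that every large set of keys contains one that receives appreciable weight. Its use of Ehrhard's inequality follows Paouris and Valettas [21].

**Lemma 6.** With probability at least $1-\varepsilon$, the keys satisfy (6) and, for all nonempty $J\subset\{1,\dots,\ell\}$,
$$\mathbb E_q\big(\log\max_{j\in J}a_j(q)\big)^4\le C\sqrt{\ell/|J|}.$$

*Proof.* Put $X_j=\langle\tau q,k_j\rangle-b^2=\zeta(q)/2-\log\xi_j$ and $H=\alpha_\ell\log\sum_je^{X_j/\alpha_\ell}$. Then $H\ge\max_jX_j$ and
$$-\alpha_\ell\log\max_{j\in J}a_j=H-\max_{j\in J}X_j.\tag{7}$$

*Step 1: the upper tail of $H$.* The variable $\zeta(q)$ has a bounded exponential moment. Also,
$$\sum_j\xi_j^{-1/\alpha_\ell}\le\max(1,\xi_{\min}^{-1/\alpha_\ell})\sum_j\min(1,\xi_j^{-1/\alpha_0}).$$
By Lemma 3, the last sum has bounded mean, and $\mathbb P(\xi_{\min}\le e^{-s})\le Ce^{-s}$ for $s\ge0$. So $\mathbb EH_+^n\le C_n$ for every $n$.

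*Step 2: the keys in $J$ sometimes reach zero.* Define
$$N_J=e^{-\zeta(q)_+}\,\#\{j\in J:X_j\ge0\},\qquad N_{\mathrm{all}}=N_{\{1,\dots,\ell\}}.$$
The condition $X_j\ge0$ means $\xi_j\le e^{\zeta(q)/2}$. Given $q$, the count is binomial, so Lemma 3 yields $\mathbb EN_{\mathrm{all}}^2\le C$.

Let $\chi_j=1+|\zeta(k_j)|+|\tau^2k_j|^2$. Then $\mathbb Ee^{c\chi_j}\le C$ for some $c>0$. Under (6) we have $|\tau k_j|^2\ge2b^2/3$, and hence $b^4/|\tau k_j|^2\le b^2+2|\zeta(k_j)|$. Mills' ratio gives
$$\ell\,\mathbb P_q(X_j\ge0)\ge e^{-C\chi_j}.$$

Conditionally on $X_j\ge0$, write $q=g+Zv$, where $v=\tau k_j/|\tau k_j|$, $g$ is standard Gaussian and $\mathbb EZ^2\le Cb^2$. Expand $\zeta(q)$ as in (2), and use $|\tau^2v|\le C|\tau v|\le C|\tau^2k_j|/b$. This gives
$$\mathbb E_q\big[|\zeta(q)|\mid X_j\ge0\big]\le C\chi_j.$$
Two applications of Jensen's inequality now yield
$$\mathbb E_qN_J\ge\frac1\ell\sum_{j\in J}e^{-C\chi_j}\ge\frac{|J|}\ell\Big(\frac1{|J|}\sum_{j=1}^\ell e^{c\chi_j}\Big)^{-C/c}.$$

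By Markov's inequality, outside an event of probability $\varepsilon/3$ we have $\sum_je^{c\chi_j}\le C_\varepsilon\ell$ and $\mathbb E_qN_{\mathrm{all}}^2\le C_\varepsilon$. Cauchy–Schwarz then gives, for all $J$ at once,
$$\mathbb P_q\big(\max_JX_j\ge0\big)\ge p:=c_\varepsilon(|J|/\ell)^{C_1}.$$
The exponent $C_1$ depends only on $\sup\Gamma_\ell$, and we may assume $p\le1/10$. Take $n=16C_1$. After discarding a further event of probability $\varepsilon/3$, we also have $\mathbb E_qH_+^n\le C$.

*Step 3: the lower tail.* Ehrhard's inequality [20] states that $x\mapsto\Phi^{-1}(\mathbb P(f(g)\le x))$ is concave when $f$ is convex and $g$ is standard Gaussian. Apply it to
$$\phi(x)=\Phi^{-1}\big(\mathbb P_q(\max_JX_j\le x)\big).$$

Let $x_0=\bar\Phi^{-1}(p)\ge1$, so that $\phi(0)\le x_0$. For $\rho=Cp^{-1/n}$, the moment bound on $H$ gives
$$\phi(\rho)\ge\bar\Phi^{-1}(p/2)\ge x_0+c/x_0.$$
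Concavity implies $\phi(-x)\le x_0-cx/(\rho x_0)$ for $x\ge0$. Therefore
$$\mathbb E_q\big(-\max_JX_j\big)_+^4\le C(\rho x_0^2)^4\le Cp^{-4/n}\log^4(1/p)\le C\sqrt{\ell/|J|}.$$
Together with (7), this proves the lemma. ∎

The second lemma is a Cartan-type estimate for exponential sums.

**Lemma 7.** Let $(a_n)$ be a probability vector and let $f_n$ be vectors with $|f_n|\le1$. Let $\rho_n$ be real, with $\rho_j=1$ and $|\rho_n|\le1/2$ for $n\ne j$. If $a_j|f_j|\ge e^{-T}$ and $T\ge1$, then
$$\int_{-1}^1\Big(\log^-\Big|\sum_na_ne^{\rho_nu}f_n\Big|\Big)^2du\le CT^4,$$
where $C$ is absolute.

*Proof.* Let $G(u)$ be the component of the sum along $f_j/|f_j|$. It is entire and satisfies
$$|G(u)|\le e^{|u|},\qquad|G(4T)|\ge e^{3T}-e^{2T}\ge1.$$

All discs below are centered at $4T$. On the disc of radius $20T$, $|G|\le e^{24T}$. By Jensen's formula, $G$ has $O(T)$ zeros $u_n$ in the disc of radius $10T$.

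Divide $G$ by the Blaschke product of these zeros in that disc. The quotient $G_0$ has no zeros there, is bounded by $e^{24T}$, and satisfies $|G_0(4T)|\ge1$. Apply Harnack's inequality to $24T-\log|G_0|$ on the disc of radius $5T$, which contains $[-1,1]$. This gives
$$\log|G(u)|\ge-48T-\sum_n\log\frac{20T}{|u-u_n|}.$$
Each summand has norm $O(\log(20T))$ in $L^2[-1,1]$. ∎

**Proof of Proposition 1.** Fix keys satisfying Lemma 6. Put $f_j=P(e_j-ze_i)/(1+|z|)$. Then $|f_j|\le1$ and
$$P(a-ze_i)=(1+|z|)\sum_ja_jf_j.$$

The matrix $P(I-ze_i\mathbf 1^\top)$ is a rank-one perturbation of $P$, so its squared Frobenius norm is at least $m-1$. It is also at least $c/\ell$, because
$$(I-ze_i\mathbf 1^\top)^{-1}=I+\frac z{1-z}e_i\mathbf 1^\top.$$
Use the first bound for $m\ge2$ and the second for $m=1$. In either case there is a nonempty set $J$ with $|J|\ge cm$ and $|f_j|\ge cm/\ell$ for $j\in J$.

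Let $j(q)$ maximize $a_j(q)$ over $J$, and put $T(q)=1-\log(a_{j(q)}|f_{j(q)}|)$. Lemma 6 gives $\mathbb E_qT^4\le C\sqrt{\ell/m}$.

Fix $j\in J$ and condition on the component of $q$ orthogonal to $(0,\kappa_j)$. The remaining coordinate $u=\langle q'',\kappa_j\rangle/\alpha_\ell$ is centered Gaussian with variance of order $L$. The score of key $n$ is affine in $u$, with slope
$$\rho_n=\langle\kappa_n,\kappa_j\rangle/|\kappa_j|^2.$$
By (6), $\rho_j=1$ and $|\rho_n|\le1/2$ for $n\ne j$. In particular, $\{u:j(q)=j\}$ is a half-line or the whole line. Partition it into unit intervals $I$.

Apply Lemma 7 with the origin at any point of $I$. The softmax denominator changes by a factor at most $e$ on $I$, so
$$\int_I\big(\log^-|P(a-ze_i)|\big)^2du\le C\inf_IT^4.$$

Only intervals meeting $|u|\le4L/\alpha_\ell$ contribute on $\mathcal E$. On each of them, the Gaussian density varies by a bounded factor. So the Gaussian integral of $(\log^-|P(a-ze_i)|)^2$ over $I$ is at most a constant times that of $T^4$. Summing over $I$, integrating the other coordinates and summing over $j\in J$ gives the bound $C\,\mathbb E_qT^4$. ∎

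## Appendix D. Proof of Theorem 2

### D.1 Convergence of the determinant

Assume $0<\alpha<1$ and $z\ne1$. Let $r_i=a(q_i)-ze_i$ and $N_i=[r_1,\dots,r_{i-1}]$. Let $P_i$ project onto the orthogonal complement of the columns of $N_i$, and put $\delta_i=|P_ir_i|$. Then $|\det(A-z)|=\prod_i\delta_i$.

Given the keys, $P_i$ is independent of $q_i$, and its rank is at least $\ell-i+1$. Since $\sum_{m\le\ell}\sqrt{\ell/m}\le2\ell$, Proposition 1 gives
$$\frac1\ell\sum_i(\log^-\delta_i)^2=O_P(1).\tag{8}$$
Let $\sigma_j$ be the singular values of $A-z$. Since $\sum\sigma_j^2=O(\ell)$, it follows that $\sum_j\log^-\sigma_j=O_P(\ell)$.

For $0<\eta<1$, apply Gram–Schmidt to the vectors $(r_i,\eta e_i)$. This gives $\prod_j(\sigma_j^2+\eta^2)=\prod_i\delta_{i,\eta}^2$, where
$$\delta_{i,\eta}^2=\delta_i^2+\eta^2+r_i^*R_ir_i,\qquad R_i=\eta^2(N_iN_i^*+\eta^2)^{-1}-P_i.$$
Here $0\preceq R_i\preceq I$. By interlacing,
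$$\max_i\operatorname{tr}R_i\le\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}\le\ell\eta+\frac{2\sum_j\log^-\sigma_j}{\log(1/\eta)}.$$

Fix $\varepsilon>0$ and put $\widetilde R_i=R_i\mathbf 1\{\operatorname{tr}R_i\le\varepsilon\ell\}$. For small $\eta$ and large $\ell$, all $\widetilde R_i$ equal $R_i$ with probability at least $1-\varepsilon$. We bound the contributions of the two parts of $r_i$ separately.

The keys with indices at least $i$ play symmetric roles in $N_i$. Therefore
$$\mathbb E(\widetilde R_i)_{ii}\le\min\{1,\varepsilon\ell/(\ell-i+1)\},$$
whose average over $i$ vanishes with $\varepsilon$.

For the attention row, convexity gives $a^*\widetilde R_ia\le\sum_ja_j(\widetilde R_i)_{jj}$. Use the bound $a_j\le\mathbf 1\{\xi_{ij}\le M\}+a_j\mathbf 1\{\xi_{ij}>M\}$ and integrate over $q_i$. The indicator has conditional mean $|\Lambda_{k_j}|/\ell$, so
$$\mathbb E\,a(q_i)^*\widetilde R_ia(q_i)\le\sqrt\varepsilon+\mathbb E\big[|\Lambda_k|;\,|\Lambda_k|>\varepsilon^{-1/2}\big]+\mathbb E\sum_jA_{ij}\mathbf 1\{\xi_{ij}>M\}.$$
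By Lemma 4(1) and (3), this vanishes as $\ell\to\infty$, then $\varepsilon\to0$, then $M\to\infty$.

Thus $\ell^{-1}\sum_i(\delta_{i,\eta}^2-\delta_i^2)\to0$ in probability as $\ell\to\infty$ and then $\eta\to0$. For $\rho<1/e$, splitting according to whether $\delta_i\ge\rho$ gives
$$0\le\frac1\ell\sum_i\log\frac{\delta_{i,\eta}}{\delta_i}\le\frac{\sum_i(\delta_{i,\eta}^2-\delta_i^2)}{2\rho^2\ell}+\frac{C\sum_i(\log^-\delta_i)^2}{\ell\log(1/\rho)}.$$
By (8), the middle expression vanishes in the same iterated limit.

For fixed $\eta$, Theorem 1 and the second-moment bound give
$$\frac1\ell\sum_i\log\delta_{i,\eta}\to\frac12\int\log(s^2+\eta^2)\,d\nu_z.$$
Letting $\eta\downarrow0$ proves convergence to $U(z)$, which is finite by (8).

Logarithmic potentials of probability measures on the unit disc are uniformly bounded in $L^2_{\mathrm{loc}}$. So the convergence also holds in $L^1_{\mathrm{loc}}$ in probability. Taking Laplacians proves part 2.

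### D.2 Shape of the limit

On a tree, the phases of edge weights can be removed by diagonal unitary matrices. So $\nu_z$ depends only on $|z|$, and $\mu_{\alpha,t,\gamma}$ is rotation invariant.

Since $U(0)>-\infty$, the law $\nu_0$ has no atom at zero. Upper semicontinuity gives $\int\log|\lambda|\,d\mu_{\alpha,t,\gamma}\ge U(0)$, so $\mu_{\alpha,t,\gamma}$ has none either.

For the radius, note that $A$ has the same law as $A\Pi$, where $\Pi$ is an independent uniform permutation matrix. The normalized Frobenius norm appears as a spectral bound for such products in [22]. We use exterior powers, as in [23].

Condition on $A$. Let $B$ be its compression to $\mathbf 1^\perp$, and put $\varrho^2=\|A\|_F^2/(\ell-1)$. Apart from one eigenvalue $1$, the eigenvalues $\lambda$ of $A\Pi$ are those of $B\Pi$ on $\mathbf 1^\perp$.

The exterior powers of $\mathbf 1^\perp$ are irreducible representations of the symmetric group [24]. Schur orthogonality and Maclaurin's inequality therefore give
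$$\mathbb E_\Pi\big|\operatorname{tr}\wedge^n(B\Pi)\big|^2=\|\wedge^nB\|_F^2\Big/\binom{\ell-1}n\le\varrho^{2n}.$$
Up to sign, these traces are the coefficients of $\det(I-uB\Pi)$. For $r>\varrho$, Jensen's formula and Parseval's identity on $|u|=1/r$ yield
$$\mathbb E_\Pi\prod_\lambda\max(1,|\lambda|/r)^2\le(1-\varrho^2/r^2)^{-1}.$$
Take $r=\sqrt{1-\alpha}+\varepsilon/2$. Then (5) and Markov's inequality prove part 3.

### D.3 Hard attention

By Appendix A and subsequences, it remains to treat Assumption 2 with $\alpha=0$. The mechanism is that of random mappings, as in [14].

Let $F$ be as in B.3. The rank of $F^n$ is the number of tokens with an $n$-fold preimage. By Lemma 5 and B.3, the preimages converge to a Galton–Watson process with offspring law $\mathrm{Poisson}(w)$. Indeed, the truncation at $M$ affects only a fraction $e^{-M}+o_P(1)$ of the rows.

This process is critical and nondegenerate, so it dies out. Given small $\varepsilon>0$, we may therefore fix $n$ so that $\operatorname{rank}F^n\le\varepsilon\ell/2$ with high probability.

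Each of $A$ and $F$ has at most $\ell/C^2$ singular values above $C$, and $\|A-F\|_F^2=o_P(\ell)$. Telescoping shows that $A^n-F^n$ has $o_P(\ell)$ singular values above any fixed $\eta>0$. With $m=\lceil\varepsilon\ell\rceil$, we thus have $\sigma_m(A^n)\le\eta$ with high probability.

Order the eigenvalues by decreasing modulus. The product inequalities of Weyl and Horn give
$$|\lambda_{2m}(A)|^{2mn}\le\prod_{j\le2m}\sigma_j(A^n)\le\eta^m\prod_{j\le m}\sigma_j(A)^n\le\eta^me^{n\ell}.$$
Since $\eta$ is arbitrary, $\lambda_{2m}(A)\to0$ in probability. Since $\varepsilon$ is arbitrary, $\mu_A^{\mathrm{eig}}\Rightarrow\delta_0$. ∎

## Appendix E. Proof of Theorem 4

### E.1 The limit law

A centered log-concave vector has a density on its linear span. Since $S\not\equiv0$, the variable $X=\langle q,k_2\rangle$ is nondegenerate for almost every query $q$.

Its tail $G(h)=\mathbb P(X\ge h)$ is log-concave, and $G(0)\ge1/e$ [25]. Hence $G(\lambda h)\le G(h)(eG(h))^{\lambda-1}$ for $h\ge0$ and $\lambda\ge1$. For fixed $M,s$ and large $\ell$, we get $h_M>0$ and
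$$\ell\,G(e^{s/L}h_M)\le2Me^{-s},\tag{9}$$
uniformly in $q$.

*Step 1: the off-diagonal part is negligible.* Let $f$ and $f_s$ be the densities of $k_2$ and $e^{-s/L}k_2$, and put $B_\ell=\{f_s<f/2\}$. Then $\mathbb P(k_2\in B_\ell)\le2s\mathcal D_\ell/L\to0$. By (9),
$$\ell\,\mathbb P(X\ge h_M,\ k_2\notin B_\ell)\le2\ell\,G(e^{s/L}h_M)\le4Me^{-s}.$$
Taking $s$ large, Lemma 2 applies.

*Step 2: the normalizer concentrates.* By its definition, $\Psi\ge\max(h_1,L-1)$. Consider a row with at least $\delta\ell$ other visible keys, with scores $X_j$, and put $\phi=\log\sum_je^{X_j}$. Fix $s\ge\log(2/\delta)$.

By (9) and Markov's inequality, with probability at least $1-3e^{-s}$,
$$\max_jX_j\le e^{s/L}h_1\qquad\text{and}\qquad\sum_je^{X_j\wedge h_1}\le e^{\Psi+s}.$$
On this event, $\phi\le\Psi(1+4s/L)$ for large $\ell$.

For the lower bound, take $M=e^s/2$. Then (9) gives $h_1-h_M\le s\Psi/L$. The sum $Z=\sum_je^{X_j\wedge h_M}$ satisfies
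$$\mathbb EZ\ge\delta e^{\Psi(1-s/L)},\qquad\mathbb EZ\ge\delta Me^{h_M},\qquad\operatorname{Var}Z\le e^{h_M}\mathbb EZ.$$
By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ except with probability $8e^{-s}/\delta$. Altogether,
$$\mathbb P\big(|\phi-\Psi|>4s\Psi/L\big)\le11e^{-s}/\delta.\tag{10}$$

*Step 3: the diagonal score avoids the threshold.* For $r\ge1$, we have $h_1(rq)=rh_1(q)$. Since $h_1\le\Psi$, it follows that $\Psi(rq)\le r\Psi(q)$.

Therefore the ratio $\Theta(q,k)=\langle q,k\rangle/\Psi(q)$ satisfies $\Theta(rq,rk)\ge r\,\Theta(q,k)$ whenever it is positive. For $a>0$, the definition of $\mathcal D_\ell$ gives
$$\mathbb P\big(a\le\Theta(q_1,k_1)<ra\big)\le\mathcal D_\ell\log r.\tag{11}$$
In particular, $|S_{ii}-\Psi(q_i)|\ge6s\Psi(q_i)/L$ with probability tending to one.

Now $A_{ii}=(1+e^{\phi-S_{ii}})^{-1}$. Let $I_i=\mathbf 1\{S_{ii}>\Psi(q_i)\}$. Outside the exceptional events above, $|A_{ii}-I_i|\le e^{-s}$. Letting $\ell\to\infty$, then $s\to\infty$, then $\delta\to0$ shows that $A-\mathrm{diag}(I_i)$ is negligible for both masks. The $I_i$ are independent Bernoulli variables with mean $c_\ell$, so Lemma 1 proves part 1.

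### E.2 Token laws

The pair $(q_1,k_1)$ is a linear function of a projection $y$ of the whitened token, of dimension $m\le2d$. It suffices to bound the effect of dilation on $y$.

In the smooth case, $y$ has a density $e^{-V_0}$ with $0\preceq\nabla^2V_0\preceq\kappa I$. The lower bound is Prékopa's theorem. The upper bound follows from
$$\nabla^2V_0=\mathbb E[\nabla_y^2V\mid y]-\mathrm{Cov}(\nabla_yV\mid y).$$
Differentiating the dilated density gives $\mathcal D_\ell\le\frac12\mathbb E|\langle y,\nabla V_0\rangle-m|$. Integration by parts gives
$$\mathbb E(\langle y,\nabla V_0\rangle-m)^2=m+\mathbb E\langle y,\nabla^2V_0\,y\rangle\le(1+\kappa)m.$$

In the spherical case, scale the sphere to radius one and enlarge the subspace so that $m=2d$. The direction of $y$ is independent of $|y|^2\sim\mathrm{Beta}(d,N/2-d)$. The variable $\log|y|^2$ is log-concave, with variance at least
$$\sum_{j=d}^{2d-1}j^{-2}\ge\frac1{2d}.$$
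Its density is therefore unimodal and bounded by $\sqrt{2d}$ [25]. Dilation by $e^s$ shifts it by $2s$, so $\mathcal D_\ell\le2\sqrt{2d}$.

### E.3 Sharpness

Take standard Gaussian keys $k_i=g_i\in\mathbb R^d$ and queries $q_i=ag_i$ with $a>0$.

First let $d=\lceil L^{3/2}\rceil$. Here $h_1=ab|g_1|$ and $\max(h_1,L-1)\le\Psi\le h_1+L$. So $\Theta(q_1,k_1)$ is continuous in $a$, tends to $0$ as $a\to0$, and tends to $|g_1|/b$ as $a\to\infty$. By (11) it has no atom at one. Hence $c_\ell$ takes every value strictly between $0$ and $\mathbb P(|g_1|>b)=1-o(1)$.

Next let $d=\lceil L^2\rceil$ and $a=1/L$. Then $S_{ii}-L\to\sqrt2\,Z$ in law, with $Z$ standard normal. Given $g_i$, the other scores in the row are independent centered Gaussians with variance $1+o_P(1)$.

If the row sees $n_i\to\infty$ keys, the exponentials of these scores sum to $(1+o_P(1))n_ie^{1/2}$, and the largest is $o_P(n_i)$. So the off-diagonal part is negligible. By Lemma 1, both spectral distributions converge to the law of
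$$\big(1+p\,e^{1/2-\sqrt2Z}\big)^{-1}.$$
Here $p=1$ for bidirectional attention, while for causal attention $p$ is uniform on $[0,1]$ and independent of $Z$. These two laws are distinct and have no atoms. ∎
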